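# How to Use Expert Advice when Outcomes Remain Unknown and the Experts Are Not Independent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strategy that never sees the actual outcomes can learn to combine the binary estimates of three or more experts optimally, provided the experts err independently. Mitina and Vereshagin, who proved this, asked what should be assumed when the experts are correlated.

We consider a model with only two assumptions. Each expert is right with probability at least 1/2, whichever of the other experts are right. Besides, each expert has independent lapses, answering at random with probability $\gamma$. The dependence between the experts' opinions may be of any order and sign, and an adversary may change it from event to event.

Our main result is a strategy whose expected number of mistakes on $n$ events is at most $1/\gamma$ times that of the best estimator for the group, plus $O(\sqrt n)$. The ratio $1/\gamma$ is the best possible, and the first assumption is in a precise sense the weakest possible. If the conditional competence of the $m$ experts is bounded away from 1/2, the ratio drops to $1+e^{-\Omega(m)}$.

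## 1 Introduction

In the theory of prediction with expert advice [4] a strategy is told every outcome after estimating it. In return, nothing has to be assumed about the experts. Mitina and Vereshagin [13] studied the case when the outcomes are never revealed. For three or more independent experts of fixed competence greater than 1/2, they constructed a strategy that is asymptotically as good as the maximum likelihood estimator.

Independence, however, is rarely available. Think of a panel of radiologists reading a series of images. Some of them were trained together, some consult each other, and each is good at certain kinds of images only. Frequent agreement between two of them no longer shows that they are competent.

This difficulty was noticed in [13]. The requirement proposed there as natural is merely that each expert's performance stays within a subinterval of $(1/2;1)$, and fixed competence is adopted for simplicity. That paper ends by asking for reasonable assumptions about correlated experts.

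Our answer is to require the competence to be at least 1/2 *conditionally on which of the other experts are right*. This rules out shared misconceptions, in which the mistake of one expert makes another worse than a coin. It imposes no other structure on the dependence. We also assume that, independently of everything else, each answer is replaced by a coin toss with probability $\gamma$. We call this a *lapse*.

Such a group cannot in general be identified from its answers (Example 1). Nevertheless one can compete with the estimator that is optimal for it. Our main result is a strategy that asymptotically makes at most $1/\gamma$ times as many mistakes as that estimator, for any number of experts and any outcome sequence (Theorem 1).

For example, if $\gamma=1/2$, then full knowledge of the group could at best halve the number of mistakes. In general, $1/\gamma$ is also the largest factor by which one more independent expert of competence $1-\gamma/2$ can reduce the optimal error. In this sense, seeing the outcomes is worth at most one vote.

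The strategy looks for a *monotone* estimator whose answers are stable under random changes of the votes. Stability can be measured without the outcomes. The heart of the proof is that a monotone estimator cannot be stably wrong (Lemma 3).

The model of independent experts goes back to Dawid and Skene [5], and optimal rates are now known for it [3, 8]. Later work allows events of different difficulty, provided the experts are ranked in the same order on all events [14]. It also allows dependence described by clusters [11], by a sparse graph [15] or by an Ising model [1]. As far as we know, no guarantee relative to the optimal estimator has been published without a structural model of this kind.

Using stability in place of outcomes is a known idea. Balcan, Blum and Yang [2] and Wei, Shen, Chen and Ma [16] justify it by assuming that the distribution within each class expands. Our distributions may have exponentially narrow bottlenecks, and we have to prove that monotone estimators cannot exploit them. For independent experts the inequality we need follows from a theorem of Witsenhausen [18]. For dependent experts we use directed isoperimetry, which was applied to monotone subsets of the cube by Ding and Mossel [6] and by Fei and Ferreira Pinto [7]. Estimating a loss by inverting a known noise is borrowed from universal denoising [17].

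In Section 4 we show that neither the ratio nor the assumption can be improved. In Section 5 we assume conditional competence at least $p>1/2$, a conditional form of the requirement proposed in [13], and obtain the ratio $1+e^{-\Omega(m)}$.

The additive terms in Sections 3 and 5 are exponential in $m$. In Section 6 we remove this defect for restricted families of estimators, including all weighted majority votes. In Section 7 we give a polynomial time strategy with a weaker guarantee.

**Notation** Outcomes and estimates take values $\pm1$, and $\Omega=\{-1,1\}^m$ is ordered coordinatewise. We write $y^{i+}$ and $y^{i-}$ for $y$ with its $i$th coordinate set to $1$ and $-1$, and $\partial_ih(y)=(h(y^{i+})-h(y^{i-}))/2$. Under $\pi_p$ the coordinates are independent and equal to 1 with probability $p$. We put $\rho=1-\gamma$.

## 2 Competent Groups and the Maximum Likelihood Estimator

A *pattern* is a vector $y\in\Omega$ in which $y_i=1$ means that expert $i$ is right.

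**Definition 1** Let $1/2\le p<1$. A distribution $\nu$ on patterns is *$p$-competent* if $(1-p)\,\nu(y^{i+})\ge p\,\nu(y^{i-})$ for all $y$ and $i$. It is *competent* if it is $1/2$-competent.

In other words, every expert is right with probability at least $p$ given the rest of the pattern. Equivalently, $\nu/\pi_p$ is nondecreasing. Mixtures of $p$-competent distributions are $p$-competent.

A *noisy copy* $\tilde y$ of $y$ is obtained by replacing each coordinate, independently with probability $\gamma$, by a fair coin. Put $Th(y)=\mathrm E\,h(\tilde y)$.

**Definition 2** A *$p$-competent group with lapse rate* $\gamma\in[0;1)$ acts as follows. Before event $t$, an adversary who knows the whole past chooses the outcome $v_t$ and a $p$-competent distribution $\nu_t$. A pattern $y_t$ is drawn from $\nu_t$, and $z_t$ is a noisy copy of $y_t$. The experts announce the vector $e_t=v_tz_t$.

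A group with lapse rate $\gamma$ is also a group with any smaller lapse rate. So it is enough to know a lower bound on that rate.

**Example 1** Independent experts with competences in $[1/2;1-\gamma/2]$ form a competent group with lapse rate $\gamma$. This remains true if the competences depend arbitrarily on hidden features of the event. The distribution proportional to
$$\exp\Big(\sum_ih_iy_i+\sum_{|I|\ge2}J_I\prod_{i\in I}y_i\Big)$$
is competent whenever $h_i\ge\sum_{I\ni i}|J_I|$ for all $i$.

The uniform distribution on any nonempty increasing set is competent, too. Take the set $\{g=1\}$, where $g:\Omega\to\{-1,1\}$ is odd and nondecreasing, and let the outcomes be fair coins. Then the vectors $e_t$ are independent and uniform, so they carry no information about $g$.

A *strategy* $S$ estimates $v_t$ given $e_1,\dots,e_t$. It may toss coins, and it knows $n$, $p$ and $\gamma$. An *estimator* is a function $f:\Omega\to\{-1,1\}$ with $f(-e)=-f(e)$. It is *monotone* if it is nondecreasing. Note that $f$ errs on event $t$ exactly when $f(z_t)=-1$.

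Let $M_n(S)$ and $M_n(f)$ be the expected numbers of mistakes on the first $n$ events. Put $M_n^*=\min_fM_n(f)$, the minimum being over all estimators.

Let $\mu$ be the average of the distributions of $z_1,\dots,z_n$. The maximum likelihood estimator $f^*$ returns the sign of $\mu(e)-\mu(-e)$, and returns $e_1$ in case of a tie (here $e_1$ is the first expert's estimate). The following lemma is proved in the Appendix.

**Lemma 1** *For any competent group, $f^*$ is a monotone estimator and $M_n(f^*)=M_n^*$. No function, odd or not, has a smaller error probability than $f^*$ on the worse of the two outcomes when the pattern is drawn from $\mu$.*

Thus for independent experts of fixed competence our benchmark is the one used in [13].

## 3 A Strategy with the Optimal Ratio

**Theorem 1** *For any $0<\gamma<1$ there is a strategy $S$ such that, for any competent group of $m$ experts with lapse rate $\gamma$,*
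$$M_n(S)\le\frac1\gamma\Big(M_n^*+(\sqrt2/\rho)^m\sqrt n\Big).$$

We will use the standard bounds for exponential weights.

**Theorem 2** *([4], Theorems 2.2 and 2.4) Let $\ell_t(f)$, $t\le n$, be arbitrary losses of $N$ options $f$. Let $q_t(f)$ be the probability distribution proportional to $\exp(-\eta\sum_{s<t}\ell_s(f))$. Put $\hat L=\sum_t\sum_fq_t(f)\ell_t(f)$ and $L=\min_f\sum_t\ell_t(f)$.*

*(a) If the losses lie in $[-B;B]$, then $\hat L\le L+B\sqrt{2n\ln N}$ for a suitable $\eta$ depending only on $B,n,N$.*

*(b) If the losses lie in $[0;1]$, then $\hat L\le(1+\eta)(L+\eta^{-1}\ln N)$ for any $\eta>0$.*

**Proof of Theorem 1.** For an estimator $f$ put
$$F_f(y)=\mathrm P[f(\tilde y)=-1],\qquad U_f(y)=\min\{F_f(y),1-F_f(y)\}.$$
Given the past, the probability that $f$ errs on event $t$ is $\mathrm E_{\nu_t}F_f$. We call $U_f$ the *instability* of $f$. Since $F_f(-y)=1-F_f(y)$, the instability is an even function.

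The proof has two stages. First we compare the instability with the error. Then we minimize the instability without seeing the outcomes.

*First stage.* We need a substitute for the tensorization of variance and entropy, which is available for product measures. Fix $p$, and let $\Phi(x)$ be either $x^2$ or $x\ln x$. Put
$$J(a,b)=(1-p)\Phi(a)+p\Phi(b)-\Phi\big((1-p)a+pb\big),$$
$$J_iF(y)=J\big(F(y^{i-}),F(y^{i+})\big).$$

**Lemma 2** *Let $y$ have a $p$-competent distribution, and let $F:\Omega\to[0;\infty)$ be nonincreasing. Then there is a random variable $G$, jointly distributed with $y$, such that*

*(a) $\mathrm E[F(y)\mid G]=G$;*

*(b) $0\le G\le\mathrm E_{\pi_p}F$;*

*(c) $\mathrm E\,\Phi(F(y))-\mathrm E\,\Phi(G)\le\sum_i\mathrm E\,J_iF(y)$.*

Its proof is given in the Appendix.

**Lemma 3** *For any monotone estimator $f$ and any competent $\nu$,*
$$\gamma\,\mathrm E_\nu F_f\le\mathrm E_\nu U_f\le\mathrm E_\nu F_f.$$

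**Proof.** The second inequality holds pointwise. For the first, put $u=Tf=1-2F_f$, so that $U_f=(1-|u|)/2$.

Fix $y$. The coordinates of $\tilde y$ are independent, with means $\rho y_i$ and variances $1-\rho^2$. We have $\partial_iu(y)=\rho\,\mathrm E\,\partial_if(\tilde y)$ and $\mathrm E[f(\tilde y)(\tilde y_i-\rho y_i)]=(1-\rho^2)\,\mathrm E\,\partial_if(\tilde y)$. Hence
$$\partial_iu(y)=\frac{\rho}{1-\rho^2}\,\mathrm E\big[f(\tilde y)(\tilde y_i-\rho y_i)\big].\tag{1}$$
The variance of $f(\tilde y)$ is $1-u(y)^2$. So Bessel's inequality gives
$$\sum_i(\partial_iu(y))^2\le\frac{\rho^2}{1-\rho^2}\big(1-u(y)^2\big).\tag{2}$$

Now draw $y$ from $\nu$. The function $F_f$ is nonincreasing, and its mean under $\pi_{1/2}$ is $1/2$. Apply Lemma 2 with $p=1/2$ and $\Phi(x)=x^2$, and put $g=1-2G$. Then
$$\mathrm E[u\mid g]=g,\qquad0\le g\le1.$$
Put $V=\mathrm E(u-g)^2=\mathrm Eu^2-\mathrm Eg^2$. Since $4J_iF_f=(\partial_iu)^2$, part (c) of Lemma 2 and (2) imply
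$$(1-\rho^2)V\le\rho^2(1-\mathrm Eu^2)=\rho^2(1-\mathrm Eg^2-V).$$
Thus $V\le\rho^2\,\mathrm E(1-g^2)$.

Let $a=g+\rho(1-g)$, so that $a\ge\rho$. We use $|u|\le(u^2+a^2)/(2a)$ and condition on $g$:
$$
\begin{aligned}
\mathrm E|u|&\le\mathrm E\Big[g+\frac{(u-g)^2+(a-g)^2}{2a}\Big]\\
&\le\mathrm Eg+\frac{V+\rho^2\,\mathrm E(1-g)^2}{2\rho}\\
&\le\mathrm Eg+\frac\rho2\,\mathrm E\big[1-g^2+(1-g)^2\big]=\mathrm Eg+\rho\,(1-\mathrm Eg).
\end{aligned}
$$
As $\mathrm Eg=\mathrm Eu$, we get $1-\mathrm E|u|\ge\gamma(1-\mathrm Eu)$. □

*Second stage.* The next lemma will be used three times.

**Lemma 4** *Let $\mathcal F$ be a set of $N$ estimators. Assume that for each $f\in\mathcal F$ we have an even function $\ell_f:\Omega\to[-B;B]$ such that*
$$\theta\,\mathrm E_\nu F_f-\beta\le\mathrm E_\nu T\ell_f\le\mathrm E_\nu F_f+\beta$$
*for every $\nu$ the adversary may choose. Then some strategy $S$ satisfies*
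$$\theta M_n(S)\le\min_{f\in\mathcal F}M_n(f)+2\beta n+B\sqrt{2n\ln N}.$$

**Proof.** Run exponential weights with the losses $\ell_f(e_t)$. On event $t$, draw $f$ from $q_t$ and return $f(e_t)$.

Since $\ell_f$ is even, $\ell_f(e_t)=\ell_f(z_t)$ whatever the outcome is. Condition on the past and on the adversary's choice. Then $q_t$ is fixed and the expectation of $\ell_f(e_t)$ is $\mathrm E_{\nu_t}T\ell_f$. The strategy errs with probability $\sum_fq_t(f)\,\mathrm E_{\nu_t}F_f$.

Therefore $\mathrm E\hat L\ge\theta M_n(S)-\beta n$, and $\mathrm EL\le M_n(f)+\beta n$ for each $f\in\mathcal F$. It remains to apply Theorem 2(a). □

Let $\mathcal F$ consist of all monotone estimators, so that $\ln N\le2^{m-1}$. It contains $f^*$ by Lemma 1.

The operator $T$ acts on each coordinate by $a+by_i\mapsto a+\rho by_i$. So it is invertible, and $T^{-1}$ multiplies the maximum norm by at most $\rho^{-m}$. Both operators preserve evenness. Take $\ell_f=T^{-1}U_f$. By Lemma 3, the conditions of Lemma 4 hold with $\theta=\gamma$, $\beta=0$ and $B=\rho^{-m}/2$. Theorem 1 follows. □

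*Remark 1.* In [13] the group is fixed and only the last outcome is estimated. In that setting, choose $t\le n$ at random and apply to $e_n$ an estimator drawn from $q_t$. On every outcome sequence the error probability is then at most $1/\gamma$ times the optimal one, plus $O(1/\sqrt n)$.

*Remark 2.* The inequalities $0\le U_f\le F_f$ need no assumption. So if $\nu_t$ fails to be competent on at most $b$ events, the bound grows only by $b$, provided we compare with the best monotone estimator.

## 4 The Ratio and the Assumption Cannot Be Improved

**Theorem 3** *For any $0\le\gamma<1$, any $m,n$ and any strategy $S$ there is a competent group with lapse rate $\gamma$ such that*
$$M_n^*=\gamma n/2,\qquad M_n(S)\ge(1-m^{-1/2})\,n/2.$$

**Proof.** Choose an expert $i$ uniformly at random. Let this expert be always right apart from lapses, and let the others toss coins. Then $M_n^*=\gamma n/2$.

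Let the outcomes be fair coins. For each $i$ the vectors $e_t$ are independent and uniform, so they are independent of $i$. Hence
$$\mathrm E[v_t\mid e_1,\dots,e_t]=\frac\rho m\sum_je_{tj}.$$
The mean absolute value of this expression is at most $m^{-1/2}$. So the lower bound holds on average, and therefore it holds for some $i$ and some outcome sequence. □

Thus no ratio below $1/\gamma$ works for all $m$, and without lapses no finite ratio is possible.

Let us turn to the assumption. Consider a class of distributions on patterns of all lengths. Call it *closed* if it contains $\pi_p$ for all $1/2\le p\le1$ and is preserved by two operations. The first is joining independent groups. The second is conditioning on some coordinates of the pattern and deleting them. The competent distributions form a closed class. The next theorem shows that this is the largest closed class for which a bounded ratio is possible.

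**Theorem 4** *Let a closed class contain a distribution that is not competent, and let $\gamma<1$. Then there is $c>0$ with the following property. For any $m,n$ and any $S$, there is a group with lapse rate $\gamma$, whose patterns are drawn from a member of the class, such that $M_n^*\le e^{-cm}n$ and $M_n(S)\ge n/2$.*

**Proof.** Conditioning produces a single expert who is right with probability $a<1/2$. So the class contains both $\pi_a$ and $\pi_{1-a}$ for every $m$.

The estimates have the same distribution under $\pi_a$ with all outcomes $1$ as under $\pi_{1-a}$ with all outcomes $-1$. So in one of these two cases $M_n(S)\ge n/2$. By the Chernoff bound, the majority vote errs with probability at most $e^{-cm}$ in the second case, and its negation does so in the first. □

## 5 Asymptotically Optimal Strategy for Large Groups

The group in Theorem 3 consists mostly of useless experts. If every expert is useful, the price of not seeing the outcomes vanishes as the group grows. The majority vote does not achieve this. Already for independent experts of two different competences, its error can exceed the optimal one by a factor exponential in $m$.

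**Theorem 5** *For any $1/2<p<1$ and $0<\gamma<1$ there are $c>0$ and a strategy $S$ such that, for any $p$-competent group of $m$ experts with lapse rate $\gamma$,*
$$M_n(S)\le\frac1{1-e^{-cm}}\Big(M_n^*+(\sqrt2/\rho)^m\sqrt n\Big).$$

**Proof.** Put $\kappa=(1+\rho)/(1-\rho)$. Changing one coordinate of $y$ changes the probability of any value of $\tilde y$ by a factor of at most $\kappa$. We first sharpen Lemma 3.

**Lemma 5** *Let $f$ be a monotone estimator with $\mathrm E_{\pi_p}F_f\le\varepsilon<1$. Then for any $p$-competent $\nu$,*
$$\mathrm E_\nu U_f\ge\big(1-\varepsilon^{\gamma^4/10}\big)\,\mathrm E_\nu F_f.$$

**Proof.** Write $F=F_f$ and $u=1-2F$. Note that $F>0$ everywhere. Fix $y$ and put
$$d_i=\mathrm E[\tilde y_i-\rho y_i\mid f(\tilde y)=-1].$$
We bound these numbers as in [10]. The conditional distribution of $\tilde y$ has relative entropy $\ln(1/F(y))$ with respect to the unconditional one, which is a product measure. By superadditivity of relative entropy and Pinsker's inequality, $\sum_id_i^2\le2\ln(1/F(y))$.

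The expectation in (1) equals $-2F(y)d_i$. Hence
$$\sum_i(\partial_iu)^2\le\frac{8\rho^2}{(1-\rho^2)^2}\,F^2\ln(1/F).\tag{3}$$

Let $\Phi(x)=x\ln x$ and $1\le s\le2$. From $\ln x\le x-1$ we get $J(a,b)\le(a-b)^2/(4b)$ for $a\ge b>0$. Put $F_\pm=F(y^{i\pm})$. Then $F_+\le F_-\le\kappa F_+$ and $F_--F_+=\partial_iu$. Since $F(y)$ is one of $F_+,F_-$,
$$J_i(F^s)\le\frac{s^2F_-^{2s-2}(\partial_iu)^2}{4F_+^s}\le\kappa^2F^{s-2}(\partial_iu)^2.$$
Together with (3) this gives
$$\sum_iJ_i(F^s)\le8\gamma^{-4}F^s\ln(1/F).$$

Apply Lemma 2 to $F^s$. We have $G\le\varepsilon$ and $\mathrm EG=\mathrm E_\nu F^s$, so $-\mathrm E\,\Phi(G)\ge\ln(1/\varepsilon)\,\mathrm E_\nu F^s$. Therefore
$$\ln(1/\varepsilon)\,\mathrm E_\nu F^s\le(s+8\gamma^{-4})\,\mathrm E_\nu\big[F^s\ln(1/F)\big]\le-10\gamma^{-4}\frac d{ds}\mathrm E_\nu F^s.$$
As in Herbst's argument, we integrate this differential inequality. Going from $s=1$ to $s=2$ yields $\mathrm E_\nu F^2\le\varepsilon^{\gamma^4/10}\,\mathrm E_\nu F$. Finally, $U_f\ge F-F^2$. □

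Put $r=\rho(2p-1)$ and $\varepsilon=\exp(-2r^4m/\ln^2\kappa)$. Let $\mathcal F$ consist of the monotone estimators with $\mathrm E_{\pi_p}F_f\le\varepsilon$. This set does not depend on the group. Let us show that it contains $f^*$.

The distribution $\mu$ is that of a noisy copy of a $p$-competent pattern. So under $\mu$ each coordinate, given the others, equals 1 with probability between $(1+r)/2$ and $(1+\rho)/2$. Hence raising one coordinate increases
$$\Lambda(z)=\ln\mu(z)-\ln\mu(-z)$$
by at least $4r$ and at most $2\ln\kappa$. In particular, the function $\Lambda(z)-2r\sum_iz_i$ is odd and nondecreasing.

Let $z$ be a noisy copy of a pattern drawn from $\pi_p$. Its coordinates are independent with mean $r>0$. So the last function has nonnegative mean, and $\mathrm E\Lambda(z)\ge2r^2m$.

We now use McDiarmid's inequality [12]: if each of $m$ independent arguments changes a function by at most $d$, then the function is at least $a$ below its mean with probability at most $\exp(-2a^2/(md^2))$. It gives
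$$\mathrm E_{\pi_p}F_{f^*}\le\mathrm P[\Lambda(z)\le0]\le\varepsilon.$$

Apply Lemma 4 to $\mathcal F$ with $\ell_f=T^{-1}U_f$. By Lemma 5 we may take $\theta=1-e^{-cm}$, where $c=\gamma^4r^4/(5\ln^2\kappa)$. □

## 6 Strategies That Need Few Events

The exponential term in Theorem 1 has two sources: the number of monotone estimators and the inversion of $T$. In this section we restrict the family of estimators and treat the inversion in two ways.

The first way is to let the strategy add the lapses itself. Then the experts need have none. Let $M_n^\gamma(f)$ be the expected number of mistakes of $f$ when it is applied to noisy copies of $e_1,\dots,e_n$.

**Theorem 6** *Let $\mathcal F$ be a set of $N$ monotone estimators, $0<\gamma<1$ and $0<\delta\le1$. There is a strategy $S$ such that for any competent group, even one without lapses,*
$$M_n(S)\le\frac{1+\delta}\gamma\Big(\min_{f\in\mathcal F}M_n^\gamma(f)+\frac3\delta\ln N\Big).$$
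*On each event the strategy evaluates every estimator $O(\delta^{-2})$ times.*

This has the form of the classical mistake bound for prediction with revealed outcomes. The additive term depends neither on $m$ nor on $n$. The price is that we compete with estimators reading slightly corrupted votes.

The second way is to invert $T$ approximately, which avoids that price. Let $\mathcal W$ be the set of *weighted majority votes*. These are the estimators $\operatorname{sign}(w\cdot e)$, where $w\ge0$ and $w\cdot e\ne0$ on $\Omega$.

**Theorem 7** *For any $0<\gamma<1$ and any integer $k\ge2$ there is a strategy $S$ such that, for any competent group of $m\ge2$ experts with lapse rate $\gamma$,*
$$M_n(S)\le\frac1{\gamma(1-k^{-1/2})}\Big(\min_{f\in\mathcal W}M_n(f)+m^{O(k)}\,n^{1-\gamma/(4k)}\Big).$$

So any fixed ratio greater than $1/\gamma$ is attained, up to an additive error rate $\delta$, after a number of events polynomial in $m$ and $1/\delta$. The best estimator in the proof of Theorem 3 belongs to $\mathcal W$, so the threshold $1/\gamma$ is exact for this family, too.

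**Proof of Theorem 6 and Theorem 7.** For $x^1,\dots,x^k\in\Omega$ put
$$h_f(x^1,\dots,x^k)=\frac12\Big(1-\Big|\frac1k\sum_af(x^a)\Big|\Big).$$
Let $U_f^k(y)$ be the expectation of $h_f$ on $k$ independent noisy copies of $y$. It is an even function.

The average $X$ of the values $f(x^a)$ has mean $u=Tf(y)$ and variance $(1-u^2)/k$. Hence
$$|u|\le\mathrm E|X|\le\sqrt{u^2+(1-u^2)/k}\le|u|+k^{-1/2}(1-|u|),$$
where the last inequality is checked by squaring. Thus $(1-k^{-1/2})U_f\le U_f^k\le U_f$. By Lemma 3, for monotone $f$ and competent $\nu$,
$$\gamma(1-k^{-1/2})\,\mathrm E_\nu F_f\le\mathrm E_\nu U_f^k\le\mathrm E_\nu F_f.\tag{4}$$

To prove Theorem 6, regard the group as having lapse rate 0, so that $z_t$ is drawn from $\nu_t$. Run exponential weights, taking as the loss of $f$ the value of $h_f$ on $k$ noisy copies of $e_t$. On event $t$, draw $f$ from $q_t$ and apply it to one more noisy copy of $e_t$.

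Given the past, the expected loss of $f$ is $\mathrm E_{\nu_t}U_f^k$. Its error probability on a noisy copy is $\mathrm E_{\nu_t}F_f$. By (4) and Theorem 2(b),
$$\gamma(1-k^{-1/2})M_n(S)\le(1+\eta)\Big(\min_fM_n^\gamma(f)+\eta^{-1}\ln N\Big).$$
Take $\eta=\delta/3$ and $k=\lceil9/\delta^2\rceil$. Theorem 6 is proved.

Now let $f\in\mathcal W$. Apply Cramer's rule to a vertex of the polyhedron $\{w:f(e)\,w\cdot e\ge1\text{ for all }e\}$. It shows that $f$ has integer weights with $|w_j|\le m!$. In particular, $\ln|\mathcal W|=O(m^3)$.

Let $R=m\cdot m!+1$, and consider the function modulo $2R$ that equals $1$ on $[0;R)$ and $-1$ on $[-R;0)$. It has mean zero, and its $j$th Fourier coefficient has modulus at most $1/|j|$ for $0<|j|\le R$. So $f(x)$ is a linear combination of functions $\exp(\mathrm i\omega\,w\cdot x)$ with real $\omega$, and the moduli of the coefficients sum to $O(\log R)=O(m^2)$.

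The function $h_f$ is a multilinear polynomial in $f(x^1),\dots,f(x^k)$ with coefficients in $[-1;1]$. Therefore
$$h_f=\sum_\varphi b_\varphi\exp\Big(\mathrm i\sum_{a,j}\varphi_{aj}x^a_j\Big),\qquad\sum_\varphi|b_\varphi|\le D=m^{O(k)},$$
where $\varphi$ runs over finitely many real $k\times m$ matrices. Taking expectations gives $U_f^k=\sum_\varphi b_\varphi\chi_\varphi$, where
$$\chi_\varphi(y)=\prod_j\prod_a\big(\cos\varphi_{aj}+\mathrm i\rho y_j\sin\varphi_{aj}\big)=\prod_j(A_j+\mathrm iB_jy_j)$$
with real $A_j,B_j$.

Put $\xi_j=\sum_a\sin^2\varphi_{aj}$ and $\xi=\sum_j\xi_j$. Then
$$A_j^2+B_j^2\le e^{-(1-\rho^2)\xi_j}\le e^{-\gamma\xi_j},\qquad|B_j|\le\rho\sum_a|\sin\varphi_{aj}|\le\rho\sqrt{k\xi_j}.$$
The second bound holds because $|\operatorname{Im}zz'|\le|\operatorname{Im}z|+|\operatorname{Im}z'|$ in the unit disc. Since $T^{-1}\chi_\varphi=\prod_j(A_j+\mathrm iB_jy_j/\rho)$, we obtain
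$$|\chi_\varphi|\le e^{-\gamma\xi/2},\qquad|T^{-1}\chi_\varphi|\le e^{k\xi/2}.$$
So the terms that are expensive to invert are small and can be dropped.

Sum $b_\varphi T^{-1}\chi_\varphi$ over those $\varphi$ for which $\xi\le(\ln n)/(2k)$. Let $\ell_f$ be the even part of the real part of this sum. As $U_f^k$ is real and even,
$$|\ell_f|\le Dn^{1/4},\qquad|T\ell_f-U_f^k|\le Dn^{-\gamma/(4k)}.$$
Theorem 7 follows from (4) and Lemma 4. □

## 7 A Polynomial Time Strategy

The strategy of Theorem 7 enumerates $\mathcal W$, so its running time is exponential. In polynomial time we do not obtain a constant ratio. We do obtain a small error whenever some weighted majority vote has a small error.

**Theorem 8** *There is a polynomial time strategy $S$, not depending on $\gamma$, such that for any competent group with lapse rate $\gamma>0$,*
$$M_n(S)/n\le C\varepsilon^c+O(m^{1/2}n^{-1/4}),\qquad\text{where }\varepsilon=\min_{f\in\mathcal W}M_n(f)/n.$$
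*The positive constants $C,c$ depend only on $\gamma$.*

**Proof.** Consider the positive semidefinite $m\times m$ matrices $W$ of trace at most 1, and write $\|x\|_W^2=x^TWx$. The losses
$$\ell_t(W)=\exp(-\|e_t\|_W^2/16)$$
are convex in $W$ and do not depend on the outcomes.

Online gradient descent [19], on a convex set of bounded diameter with gradients of norm $O(m)$, has total loss within $O(m\sqrt n)$ of that of the best fixed point. We use it to choose $W_t$. The strategy returns the sign of $w\cdot e_t$, where $w_i=\sqrt{(W_t)_{ii}}$.

*A small loss implies a small error.* Condition on the past and omit the index $t$. The distribution of $z$ is competent. Generating its coordinates one by one, we can couple it with a uniform $x\in\Omega$ so that $z\ge x$.

Since $|W_{ij}|\le w_iw_j$, we have $\|z-x\|_W\le w\cdot(z-x)$. A mistake implies $w\cdot z\le0$, and then
$$\|z\|_W\le Y,\qquad\text{where }Y=\|x\|_W+|w\cdot x|.$$

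For a unit vector $a$ and a standard normal $\zeta$,
$$\mathrm E\,e^{(a\cdot x)^2/4}=\mathrm E\,e^{\zeta\,a\cdot x/\sqrt2}\le\mathrm E\,e^{\zeta^2/4}=\sqrt2.$$
Also $Y^2\le4\|x\|_{W'}^2$, where $W'=(W+ww^T)/2$ has trace at most 1. Diagonalizing $W'$ and using convexity, we get $\mathrm E\,e^{Y^2/16}\le\sqrt2$. By the Cauchy–Schwarz inequality, the probability of a mistake is at most
$$\mathrm E\,e^{(Y^2-\|z\|_W^2)/32}\le2^{1/4}\big(\mathrm E\,\ell(W)\big)^{1/2}.$$
By concavity of the square root, it now suffices to find one matrix whose average expected loss is at most a constant times a power of $\varepsilon$.

*A small error implies a small loss.* Let $f=\operatorname{sign}(w\cdot e)$ now be the best weighted vote. Let $\nu$ be the average distribution of the $y_t$, so that $\mathrm E_\nu F_f=\varepsilon$. Define $K$ by $(\gamma/2)^K=\sqrt\varepsilon$. We may assume $K\ge32/\gamma^2$, since otherwise the theorem holds by the choice of $C$.

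More than $K$ weights are nonzero, as otherwise $f$ would err with probability at least $\sqrt\varepsilon$. So we can scale $w$ so that the numbers $b_j=\min\{w_j,1\}$ satisfy $\sum_jb_j^2=K$.

Call $y$ *bad* if $\rho\,b\cdot y\le\gamma K/4$. For a bad $y$ consider the following product distribution $Q$ of a pattern $z$. On the set $H=\{j:w_j\ge1\}$ we put $z_j=-1$. Outside $H$, the mean of $z_j$ is $\rho y_j-\gamma b_j/2$. Then
$$\mathrm E_Q\,w\cdot z\le-|H|+\rho\,(b\cdot y+|H|)-\gamma(K-|H|)/2\le-\gamma K/4.$$
The variance of $w\cdot z$ is at most $K$. So $Q[f=-1]\ge1/2$ by Chebyshev's inequality.

Consider the density of $Q$ with respect to the distribution of $\tilde y$. Its second moment is a product over the coordinates. The $j$th factor is at most $2/\gamma$ for $j\in H$, and at most $1+\gamma b_j^2/4$ otherwise. In both cases it is at most $(2/\gamma)^{b_j^2}$, so the product is at most $\varepsilon^{-1/2}$.

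The Cauchy–Schwarz inequality now gives $F_f(y)\ge\sqrt\varepsilon/4$. Hence the bad patterns have $\nu$-probability at most $4\sqrt\varepsilon$.

If $y$ is not bad, Hoeffding's inequality gives $b\cdot\tilde y>\gamma K/8$ except with probability $e^{-\gamma^2K/128}$. So the average expected loss of the matrix $bb^T/K$ is at most
$$4\sqrt\varepsilon+2e^{-\gamma^2K/1024}.$$
By the definition of $K$, both terms are constants times positive powers of $\varepsilon$. □

## 8 Conclusion

Three questions remain open. The first concerns the number of events. Can one compete with an arbitrary set of $N$ monotone estimators, with a ratio depending only on $\gamma$, after a number of events polynomial in $m$ and $\log N$? Theorem 6 gives this against corrupted votes, and Theorem 7 gives it for weighted majority votes.

The second is whether a constant ratio against $\mathcal W$ can be attained in polynomial time.

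The third concerns the lapse rate. The strategies of Theorems 1, 5 and 7 use a lower bound on it. We do not know whether one strategy can attain the ratio $1/\gamma$ for all $\gamma$ simultaneously.

## 9 Appendix. The Proof of Lemmas 1 and 2

We begin with Lemma 1. The average $\nu$ of the distributions of $y_1,\dots,y_n$ is competent, that is, nondecreasing. The kernel of $T$ is symmetric, so $\mu=T\nu$. Since $T$ preserves monotonicity, $\mu$ is nondecreasing. For small $\eta>0$, the value $f^*(e)$ is the sign of the odd nondecreasing function $\mu(e)-\mu(-e)+\eta e_1$. Thus $f^*$ is a monotone estimator.

For any function $f:\Omega\to\{-1,1\}$, the average of its error probabilities on the two outcomes is at least
$$\frac12\sum_e\min\{\mu(e),\mu(-e)\}.$$
Equality holds for $f^*$. For an odd $f$, both error probabilities equal $M_n(f)/n$. This proves the remaining assertions. □

We now prove Lemma 2. For $p=1/2$ and $\Phi(x)=x^2$ it is closely related to the directed Poincaré inequality of [7]. Our argument repairs monotonicity one direction at a time, as in [9], with averaging in place of sorting.

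Write $\pi=\pi_p$ and $q=1-p$. Since $\nu/\pi$ is nondecreasing, the distribution $\nu$ of $y$ is a mixture of distributions $\pi(\cdot\mid A)$ with increasing sets $A$. Properties (a)–(c) survive mixing. So we may assume that $\nu=\pi(\cdot\mid A)$.

Call an edge $\{y^{i-},y^{i+}\}$ of direction $i$ *descending* for a function $H$ if $H(y^{i-})>H(y^{i+})$. Let $H_0$ equal $F$ on $A$ and 0 outside $A$. For $i=1,\dots,m$ obtain $H_i$ from $H_{i-1}$ by replacing both values on each descending edge of direction $i$ by
$$qH_{i-1}(y^{i-})+pH_{i-1}(y^{i+}).$$
If a nonnegative function vanishes outside $A$, the lower end of any descending edge lies in $A$. Then so does the upper end. Hence all the $H_i$ vanish outside $A$, and only edges inside $A$ are averaged.

*Property (a).* Define a Markov chain $Y_0=y,Y_1,\dots,Y_m$. If the edge of direction $i$ through $Y_{i-1}$ is descending for $H_{i-1}$, let $Y_i$ be its upper end with probability $p$ and its lower end otherwise. In the remaining case let $Y_i=Y_{i-1}$.

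Every $Y_i$ has distribution $\nu$, and $\mathrm E[H_{i-1}(Y_{i-1})\mid Y_i]=H_i(Y_i)$. By the Markov property, $\mathrm E[F(y)\mid Y_m]=H_m(Y_m)$. So $G=H_m(Y_m)$ satisfies (a).

*Property (b).* Let $F_i$ be the $\pi$-average of $F$ over the first $i$ coordinates. These functions are nonincreasing. We show by induction that $H_i\le F_i$, which is clear for $i=0$.

On an averaged edge, we average the inequality $H_{i-1}\le F_{i-1}$. On any other edge of direction $i$, both values of $H_i$ are at most
$$H_{i-1}(y^{i+})\le F_{i-1}(y^{i+})\le F_i(y^{i+})=F_i(y^{i-}).$$
Since $F_m=\mathrm E_\pi F$, property (b) follows.

*Property (c).* Let $K(a,b)=J(a,b)$ if $a>b$, and $K(a,b)=0$ otherwise. This function is continuously differentiable for $a,b>0$. In the region $a>b$ its Hessian, for the two choices of $\Phi$, is
$$2pq\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad\text{or}\qquad\frac{pq}{qa+pb}\begin{pmatrix}b/a&-1\\-1&a/b\end{pmatrix}.$$
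Both matrices are positive semidefinite and have negative off-diagonal entries. Hence $K$ is convex, and
$$K(a,b')+K(a',b)\le K(a,b)+K(a',b')\quad\text{whenever }(a-a')(b-b')\le0.\tag{5}$$
By continuity both facts hold for all nonnegative arguments.

Put $D_i(H)=\mathrm E_\pi K\big(H(y^{i-}),H(y^{i+})\big)$. We claim that averaging the descending edges of a direction $j\ne i$ does not increase $D_i$.

Consider a square spanned by directions $i$ and $j$. Let $(a,b)$ be the values on its edge of direction $i$ with $y_j=-1$, and let $(a',b')$ be the values on the parallel edge. The contribution of the square to $D_i$ is proportional to
$$qK(a,b)+pK(a',b').$$
If neither edge of direction $j$ is averaged, nothing changes. If both are, this expression becomes $K(qa+pa',qb+pb')$, which is no larger by convexity.

If exactly one is averaged, then $(a-a')(b-b')\le0$. By convexity in the averaged argument, the new value is at most
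$$q^2K(a,b)+p^2K(a',b')+pq\big(K(a,b')+K(a',b)\big).$$
By (5) this does not exceed the old value. The claim is proved.

By the construction of $H_i$ and the claim,
$$\mathrm E_\pi\Phi(H_{i-1})-\mathrm E_\pi\Phi(H_i)=D_i(H_{i-1})\le D_i(H_0)\le\pi(A)\,\mathrm E_\nu J_iF.$$
The last inequality holds because every descending edge of $H_0$ lies inside $A$, where $H_0=F$. Sum over $i$ and divide by $\pi(A)$. Since $\Phi(0)=0$, the left side becomes $\mathrm E\,\Phi(F(y))-\mathrm E\,\Phi(G)$. This is (c). □
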